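\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Kol}{\operatorname{Kol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\df}{\mathit{df}}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\square$\par\medskip}

\title{Testing the Markov Order of Molecular Sequences from NGS Data:\\ Limit Distributions for All Word Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Word counts from next generation sequencing (NGS) reads allow genomes to be compared without assembly, once a Markov chain has been chosen as the background model. Ren et al.\ showed that the Pearson statistic for testing the order of this chain has an approximate gamma distribution when the word length $k$ is fixed. In applications, however, the number of possible words can be comparable to the genome length.

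Here we determine the asymptotic null distribution for every growth rate of $k$, allowing uneven coverage and chains of growing order. For $L$ equally likely letters and an effective sample size $n$, the gamma approximation holds when $L^k=o(n^{2/3})$. This threshold is sharp except at one value of a coverage parameter. An explicit correction extends the range to $L^k=o(n^{4/5})$. For general chains, the statistic is asymptotically normal if and only if both $k$ and the expected number of repeats of length $k-2$ tend to infinity. When repeats are rare, it is close in total variation to a compound Poisson variable.
\end{abstract}

\section{Introduction}

An NGS experiment returns short reads from random places in a genome. The words of length $k$ in these reads can be counted without assembly, and alignment-free methods compare genomes through these counts. The counts are usually centred under a Markov chain (MC) model, so the order of the chain has to be inferred from the reads.

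For one long sequence on $L$ letters, the classical test of order $k-2$ uses a Pearson statistic whose limit is $\chi^2$ with $\df=(L-1)^2L^{k-2}$ degrees of freedom \citep{hoel,billingsley}. Individual words are assessed through asymptotically normal scores \citep{prum}. For read data, \citet{zhai} approximated the count of a given pattern. The work closest to ours is that of \citet{ren}, who introduced read versions $S_k^R$ and $Z_w^R$ of the Pearson statistic and the scores. Their Theorem 1 states that
\[
Z_w^R/\sqrt d\to N(0,1)\qquad\text{and}\qquad S_k^R/d\to\chi^2_{\df}
\]
in distribution, where $d$ is an effective coverage. The second limit is the gamma approximation for $S_k^R$. \citet{wan} later used the effective coverage to construct confidence intervals for transition probabilities. Both papers keep the word length fixed.

For vertebrate genomes, \citet{ren} use word lengths up to $14$, where an average word occurs only about ten times in the genome. Existing results for many cells do not cover this situation. \citet{morris} and \citet{rempala} treat multinomial samples with specified cell probabilities. The sparse serial tests of \citet{lecuyer} allow overlapping words, but test a specified uniform law. \citet{majumder} prove a central limit theorem for additive functionals of chains of growing order. The statistic $S_k^R$ is a nonlinear function of weighted, overlapping counts, and it involves a number of estimated parameters proportional to the number of cells.

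In this paper we let $k$ depend arbitrarily on the amount of data. We compute the shift in location that ends the range of the gamma approximation, and we remove it with a correction that needs no knowledge of the chain. We give a necessary and sufficient condition for asymptotic normality, with a rate in the main range. For the longest words we prove a compound Poisson approximation. To our knowledge, these results for growing $k$ are new even for a single sequence.

The shift extends the finite-sample correction of \citet{haldane} for the mean of the $\chi^2$-statistic of a contingency table. The exponents $2/3$ and $4/5$ that it produces are familiar from likelihood ratio tests in growing dimension \citep{portnoy,he}. Our normal approximation adapts the second order Poincar\'e idea of \citet{chatterjee08,chatterjee09}, and our treatment of long repeats follows \citet{amrw}.

The ``Methods'' section describes the model and states the main theorem. The ``Results'' section works out the thresholds for equally likely letters and for Lander--Waterman sampling. After a short discussion, the Supplementary Materials give the proofs.

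\section{Methods}

\subsection{Probabilistic model for the sequence and the reads}

Let $\mathcal A=\{1,\dots,L\}$ with $L\ge2$ fixed, and put $m=k-2$ and $K=L^m$, so that $\df=(L-1)^2K$. The genome is a segment of a stationary MC $(X_t)$ of order at most $m$. Its transition probabilities are $P(b\mid v)$, $v\in\mathcal A^m$, and the stationary probability of a word is $\pi(\cdot)$. The chain may change with the sample size, subject to the following condition.

\begin{itemize}
\item[(M)] There are constants $\delta>0$, $C_M<\infty$ and $\theta_M\in(0,1)$ such that $P(b\mid v)\ge\delta$, and $|P(b\mid v)-P(b\mid v')|\le C_M\theta_M^{\,j}$ whenever $v$ and $v'$ end in the same $j$ letters.
\end{itemize}
Every fixed chain with positive transition probabilities satisfies (M). The condition also allows chains whose order is exactly $k-2$ with $k\to\infty$.

Let $W_t=X_t\cdots X_{t+k-1}$, and let $r_t$ be the number of reads that contain this occurrence of a $k$-word. Read positions are independent of the letters, and we condition on them. Put $N_w^R=\sum_t r_t\one\{W_t=w\}$. For $w=avb$ with $a,b\in\mathcal A$, a plus sign in place of $a$ or $b$ denotes summation over that letter. Define
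\begin{gather*}
E_w^R=\frac{N^R_{av+}N^R_{+vb}}{N^R_{+v+}},\qquad
S_k^R=\sum_{w\in\mathcal A^k}\frac{(N_w^R-E_w^R)^2}{E_w^R},\\
Z_w^R=\frac{N_w^R-E_w^R}{\{E_w^R(1-N^R_{av+}/N^R_{+v+})(1-N^R_{+vb}/N^R_{+v+})\}^{1/2}},
\end{gather*}
with $0/0=0$. These are the statistics of \citet{ren}. Taking the counts of shorter words to be margins of the $k$-word counts removes the edge effects that they treat as negligible.

The effective coverage $d$, the effective sample size $n$ and the coverage dispersion $\rho\ge0$ are
\[
d=\frac{\sum_t r_t^2}{\sum_t r_t},\qquad n=\frac1d\sum_t r_t,\qquad \rho=\frac1n\sum_t\Big(\frac{r_t}{d}\Big)^3-1 .
\]
In place of regions with limiting frequencies, we use a moment condition.
\begin{itemize}
\item[(C)] For each integer $i\ge0$, $\ \sum_{t:\,r_t>0}(r_t/d)^i=O(n)$.
\end{itemize}
It holds for finitely many coverage levels with positive limiting frequencies. It also allows the depth to grow.

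\subsection{Limit distributions for arbitrary word length}

For $v\in\mathcal A^m$ put $n_v=n\pi(v)$, $p_a=\pi(av)/\pi(v)$ and $q_b=\pi(vb)/\pi(v)$. The dependence of $p$ and $q$ on $v$ is suppressed. Sparsity is measured by
\[
\Delta_j=\sum_v(1+n_v)^{-j}\quad(j=1,2),\qquad \lambda=\sum_v n_v^2,\qquad \nu=\sum_v\min(1,n_v^2).
\]
Up to a bounded factor, $\lambda$ is the expected number of pairs of distant covered positions that carry the same $m$-word. Define the shift
\begin{equation}\label{eq:B}
B=(L-1)\sum_v\left\{\frac{L-1+(3L-1)\rho}{1+n\pi(v)}-\sum_a\frac{\rho}{1+n\pi(av)}-\sum_b\frac{\rho}{1+n\pi(vb)}\right\}.
\end{equation}
Its estimate $\hat B$ is obtained by replacing $n\pi(v)$, $n\pi(av)$ and $n\pi(vb)$ with $N^R_{+v+}/d$, $N^R_{av+}/d$ and $N^R_{+vb}/d$. Let $\mu^*$ be the mean that $S_k^R$ would have if the $W_t$ were independent words with law $\pi$. We write $\Kol$ for the Kolmogorov distance.

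\begin{theorem}\label{main}
Assume {\rm(M)} and {\rm(C)}. Let $n\to\infty$, and let $k=k(n)\ge2$ be arbitrary.
\begin{enumerate}
\item[a)] For any sequence of $k$-words $w$ with $n\pi(w)\to\infty$, $\ Z_w^R/\sqrt d\to N(0,1)$ in distribution.

\item[b)] If $\Delta_2=o(\sqrt K)$, then
\[
\Kol\big(S_k^R/d-B,\ \chi^2_{\df}\big)\to0\qquad\text{and}\qquad \Kol\big(S_k^R/d-\hat B,\ \chi^2_{\df}\big)\to0 .
\]
In this range, $\Kol(S_k^R/d,\chi^2_{\df})\to0$ if and only if $B=o(\sqrt K)$. In particular, the uncorrected gamma approximation holds whenever $\Delta_1=o(\sqrt K)$.

\item[c)] There are constants $\mu_n$ and $\sigma_n>0$ with $(S_k^R-\mu_n)/\sigma_n\to N(0,1)$ in distribution if and only if $k\to\infty$ and $\lambda\to\infty$. If $\min(K,\lambda)\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$, then $\nu$ is at least a fixed positive power of $n$, and
\[
\Kol\left(\frac{S_k^R-\mu^*}{\sqrt{\Var S_k^R}},\ N(0,1)\right)\le n^{o(1)}\,\nu^{-1/5}.
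\]

\item[d)] There is $\varepsilon_0>0$, depending only on $L$ and the constants in {\rm(M)}, with the following property. If $\lambda\le n^{\varepsilon_0}$, then the total variation distance between $S_k^R$ and
\[
\sum_{s<t:\ r_sr_t>0}(r_s+r_t)\,\Pi_{st}
\]
tends to zero. Here the $\Pi_{st}$ are independent Poisson variables with common mean
$\varpi=\sum_v\pi(v)^2(1-\sum_ap_a^2)(1-\sum_bq_b^2)$.
\end{enumerate}
For fixed $k$, part a) and the convergence $S_k^R/d\to\chi^2_{\df}$ remain true when {\rm(C)} is replaced by $\max_tr_t^2/\sum_tr_t^2\to0$.
\end{theorem}

For fixed $k$ we have $\Delta_1\to0$, so a) and b) give the limits of \citet{ren}. Every sequence of word lengths has a subsequence on which b), c) or d) supplies an approximating distribution.

\section{Results}

\subsection{The range of the gamma approximation}

For independent, equally likely letters, $n_v=n/K$ and $\lambda=n^2/K$. The statistic is then asymptotically normal exactly when $K\to\infty$ and $K=o(n^2)$. The gamma approximation stops much earlier.

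\begin{corollary}\label{cor}
Let the letters be independent and equally likely. Assume {\rm(C)}, $K=o(n)$ and $\rho\to\rho_0\ne1/(2L-1)$. Then $\Kol(S_k^R/d,\chi^2_{\df})\to0$ if and only if $K=o(n^{2/3})$. If $K^{3/2}/n\to\tau\in(0,\infty)$, then in distribution
\begin{equation}\label{eq:shift}
\frac{S_k^R/d-\df}{\sqrt{2\df}}\to N\left(\frac{(L-1)\{1-(2L-1)\rho_0\}}{\sqrt2}\,\tau,\ 1\right).
\end{equation}
If $K^{3/2}/n\to\infty$, the Kolmogorov distance tends to one. For the corrected statistic, $\Kol(S_k^R/d-\hat B,\chi^2_{\df})\to0$ whenever $K=o(n^{4/5})$.
\end{corollary}

\subsection{Homogeneous sampling of the reads}

Let $M$ reads of length $\beta=o(G)$ be placed independently and uniformly on a genome of length $G$, with $M(\beta-k+1)/G\to c\in(0,\infty)$ \citep{lander}. The empirical moments of the $r_t$ converge in probability to those of the Poisson law with mean $c$. Every subsequence therefore has a further subsequence along which (C) holds almost surely, and
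\[
d\to c+1,\qquad n/G\to c/(c+1),\qquad \rho\to c/(c+1)^2 .
\]
For $L=4$, the mean in \eqref{eq:shift} is the limit of
\begin{equation}\label{eq:LW}
\frac3{\sqrt2}\cdot\frac{c^2-5c+1}{c(c+1)}\cdot\frac{8^{\,k-2}}{G}.
\end{equation}
At the threshold, the uncorrected test is thus conservative for $c$ between $(5\pm\sqrt{21})/2$, roughly $0.21$ and $4.79$. Outside this interval it rejects too often. Table~\ref{tab} shows that, for a genome of human size, the threshold falls among the word lengths used in practice.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
 & $k=11$ & $k=12$ & $k=13$\\ \hline
$c=1$ & $-0.14$ & $-1.14$ & $-9.1$\\
$c=10$ & $0.04$ & $0.35$ & $2.8$\\
$c=30$ & $0.08$ & $0.61$ & $4.9$
\end{tabular}
\caption{Values of the asymptotic formula \eqref{eq:LW} for $G=3\times10^9$. The unit is one standard deviation of the nominal null distribution.}
\label{tab}
\end{table}

\section{Discussion}

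The effective coverage alone calibrates the test only for moderately long words. The statistic is a sum over $K$ contingency tables, and each table has a bias of order $1/n_v$. These biases accumulate faster than the standard deviation. The gamma approximation can therefore fail even when every expected count is large.

The corrected test needs only $d$ and $\rho$ in addition to the counts. We have treated both as known. An estimate of $d$ must have relative error $o(K^{-1/2})$ to leave the calibration intact. Our model has error-free reads from one strand, sampled independently of the letters. We do not claim that the exponent $1/5$ in part c) is optimal.

\newpage
\section*{Supplementary Materials}
\appendix

\section{Proof of Theorem \ref{main}}

From now on $c,C>0$ and $\theta\in(0,1)$ denote constants that may change from line to line. Put $\omega_t=r_t/d$ and $\omega_*=\max_t\omega_t$. Then
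\[
\sum_t\omega_t=\sum_t\omega_t^2=n,\qquad \sum_t\omega_t^3=(1+\rho)n,\qquad \omega_*\ge1 .
\]
A position $t$ is \emph{covered} if $r_t>0$, and $W_t$ is then called a \emph{window}. Under (C), $\omega_*=n^{o(1)}$ and the number of windows lies between $n$ and $Cn$. Write $W_t=a_tV_tb_t$, where $V_t$ is the \emph{middle word}, and put $\pi_*=\max_{v\in\mathcal A^m}\pi(v)$.

\subsection{Properties of the chain}

\begin{lemma}\label{l:chain}
The following hold, with constants depending only on $L$ and the constants in {\rm(M)}.
\begin{itemize}
\item[a)] Given finitely many letters, each value of any other letter has conditional probability in $[c,\theta]$. In particular $p_a,q_b\ge c$ and $c^m\le\pi(v)\le\theta^m$. Also $(n\pi_*)^2\le\theta^m\lambda$.
\item[b)] For $g\neq0$, $\ \sum_v\PP(V_g=v\mid V_0=v)\le C$. Hence $\PP(V_0=V_g)\le C\pi_*$.
\item[c)] There is a rule generating $X_t$ from the earlier letters and an independent uniform variable $\xi_t$, with the following property. Outside an event determined by $(\xi_t)_{t\ge1}$, of probability at most $Ce^{-c\sqrt g}$, the letters generated after time $g$ are the same for all values of $(X_t)_{t\le0}$.
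\item[d)] For a $k$-word $w$ and real numbers $h_t$, $\ \Var\sum_th_t\one\{W_t=w\}\le C\pi(w)\sum_th_t^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Write the probability of a word, given the past, as a product of transition probabilities. By (M), changing the past changes this product by a factor of at most $\prod_{j\ge0}(1+C_M\theta_M^j/\delta)$. Thus
\begin{equation}\label{eq:dist}
\PP(\text{the next letters spell }y\mid\text{past})\le C\pi(y)\quad\text{for every word }y .
\end{equation}
In the same way, changing one letter of a word changes its probability by a factor of at most a constant $C_1$. Conditioning on all other letters of a long interval and averaging gives the first assertion of a). Now change an arbitrary subset of the letters of a most probable $m$-word. Summing over subsets gives $\sum_v\pi(v)^2\ge(1+C_1^{-2})^m\pi_*^2$, which completes a).

In b) we may take $g>0$, by stationarity. For $g\ge m$ use \eqref{eq:dist}. For $g<m$ only words of period $g$ contribute. Such a word is determined by its last $g$ letters, and we apply \eqref{eq:dist} to these letters.

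For c) we use the construction of \citet{cff}. Let $P_j(b\mid v)$ be the minimum of $P(b\mid v')$ over all $v'$ that share the last $j$ letters of $v$, with $P_{-1}=0$ and $P_j=P$ for $j\ge m$. Divide $[0,1)$ into intervals of lengths $P_j(b\mid v)-P_{j-1}(b\mid v)$, ordered first by $j$ and then by $b$. The next letter is the label $b$ of the interval containing $\xi_t$. The intervals of level at most $j$ depend only on the last $j$ letters. They cover $[0,\kappa_j)$, where $\kappa_j=\max(L\delta,1-LC_M\theta_M^j)$. Hence, if $\xi_{s+j}<\kappa_j$ for all $j\ge0$, the letters from time $s$ onwards do not depend on earlier letters.

Put $h=\lfloor\sqrt g\rfloor$ and try $s=1+ih$ for $0\le i<h$. The conditions with $j<h$ hold independently for these trials, each time with probability at least $\prod_j\kappa_j>0$. The probability that a condition with $j\ge h$ fails in some trial is at most $Ch\theta_M^h$. This proves c).

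The covariance of the indicators in d) at lag $g$ is bounded in absolute value by $\pi(w)\theta^{g/2}$ for $g\le2k$, by a). For $g>2k$ it is bounded by $C\pi(w)e^{-c\sqrt g}$, by c). These bounds are summable in $g$, and d) follows.
\end{proof}

\subsection{Single words and short words}

Let $T_v$ be the $L\times L$ table with entries $T_v(a,b)=\sum_t\omega_t\one\{W_t=avb\}$. Let $f(T)$ be Pearson's statistic for independence in a nonnegative table $T$. Then
\[
S:=S_k^R/d=\sum_vf(T_v).
\]
The function $f$ is homogeneous of degree one, is smooth where the margins are positive, and satisfies $0\le f(T)\le(L-1)T_{++}$.

By the Markov property $\E T_v=n_vP_v$, where $P_v=(p_aq_b)$. Put $x_v=T_v/n_v-P_v$ and $F(x)=f(P_v+x)$, so that $f(T_v)=n_vF(x_v)$. By Lemma~\ref{l:chain}d), $\E|x_v|^2\le C/n_v$.

For a function $\chi$ on $\mathcal A^2$, write $x(\chi)=\sum x_{ab}\chi(a,b)$ and $\langle\chi\rangle=\sum p_aq_b\chi(a,b)$. Define
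\[
\phi_a(a',b')=\frac{\one\{a'=a\}}{p_a}-1,\qquad \psi_b(a',b')=\frac{\one\{b'=b\}}{q_b}-1,\qquad e_a=\frac1{p_a}-1,\qquad e'_b=\frac1{q_b}-1 .
\]
The functions $1,\phi_a,\psi_b,\phi_a\psi_b$ are orthogonal, with squared norms $1,e_a,e_b',e_ae_b'$. Also $\langle\phi_a^3\rangle=e_a(e_a-1)$, and likewise for $\psi_b$. Set
\[
u=x(1),\quad \alpha_a=x(\phi_a),\quad \beta_b=x(\psi_b),\quad \gamma_{ab}=x(\phi_a\psi_b),\quad z_{ab}=u+\alpha_a+\beta_b .
\]
The entries of $P_v+x$ are $p_aq_b(1+z+\gamma)$, and the fitted entries are $p_aq_b\{1+z+\alpha\beta/(1+u)\}$. Hence
\[
F(x)=\left\langle\frac{\{\gamma-\alpha\beta/(1+u)\}^2}{1+z+\alpha\beta/(1+u)}\right\rangle .
\]
The homogeneous Taylor terms of $F$ at zero begin with
\begin{equation}\label{eq:taylor}
F_2=\langle\gamma^2\rangle,\quad F_3=-\langle\gamma^2z+2\alpha\beta\gamma\rangle,\quad
F_4=\langle\gamma^2(z^2-\alpha\beta)+\alpha^2\beta^2+2\alpha\beta\gamma(u+z)\rangle .
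\end{equation}
Since $p_a,q_b\ge c$, each derivative of $F$ is bounded on a fixed neighbourhood of zero, uniformly in $v$.

Choose orthonormal bases $(g_i)$ and $(g_j')$ of the centred functions in $L^2(p)$ and $L^2(q)$. Let $Y\in\mathbb R^{\df}$ have coordinates
\[
Y_{vij}=n_v^{-1/2}\sum_t\omega_t\one\{V_t=v\}g_i(a_t)g_j'(b_t).
\]
By Parseval's identity, $Q_v:=n_vF_2(x_v)=\sum_{ij}Y_{vij}^2$. Given the letters before $b_t$, the law of $b_t$ is $q$ on $\{V_t=v\}$. The summands are therefore martingale differences, and $Y$ has mean zero and identity covariance matrix.

\medskip\noindent{\bf Proof of part a).}
Let $w=avb$, so that $n_v\to\infty$. Since $x_v=O_P(n_v^{-1/2})$, the expressions above for the entries and fitted entries give
\[
Z_w^R/\sqrt d=(1+o_P(1))\,(n_v/e_ae_b')^{1/2}\gamma_{ab}+o_P(1).
\]
The variable $(n_v/e_ae_b')^{1/2}\gamma_{ab}$ is a sum of martingale differences and has variance one. The sum of the fourth moments of the differences is at most $C\pi(v)n_v^{-2}\sum_t\omega_t^4$. By Lemma~\ref{l:chain}d), the same bound holds for the variance of the sum of their conditional variances. This bound is $O(1/n_v)$ under (C), and $O(\omega_*^2/n)$ for fixed $k$. The martingale central limit theorem applies in both cases. \hfill$\square$

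\begin{lemma}\label{l:short}
Let $\zeta=\omega_*/\sqrt n=\max_tr_t/(\sum_tr_t^2)^{1/2}$. Under {\rm(M)} alone, $\Kol(S,\chi^2_{\df})\le C^k\zeta^{1/6}$.
\end{lemma}

\begin{proof}
We use the following consequence of Corollary 2.2 of \citet{cmu}. Let $Y=\sum y_t$ be a sum of martingale differences in $\mathbb R^D$, and put $\Omega=\sum\Var(y_t\mid\text{past})-I$. For each $\eta>0$ there is a standard Gaussian vector $Y'$ with
\[
\PP(|Y-Y'|>\eta)\le C\Big(D\eta^{-3}\sum\E|y_t|^3\Big)^{1/3}+C\big(D\eta^{-2}\E\|\Omega\|\big)^{1/3}.
\]
In our case $|y_t|\le C^k\omega_t/\sqrt n$, so $\sum\E|y_t|^3\le C^k\zeta$. Lemma~\ref{l:chain}d), with $h_t=\omega_t^2/n$, gives $\E\|\Omega\|\le C^k\zeta$. With $\eta=\zeta^{1/6}$, the right side above is at most $C^k\zeta^{1/6}$.

By Chebyshev's inequality, $\max_v|x_v|\le n^{-2/5}$ outside an event of probability at most $C^kn^{-1/5}$. In that case $|S-|Y|^2|\le C\sum_vn_v|x_v|^3\le Cn^{-1/5}$, and so $|\sqrt S-|Y||\le Cn^{-1/10}$. Finally, $\zeta\ge n^{-1/2}$, and the density of $|Y'|$ is bounded by an absolute constant.
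\end{proof}

The last assertion of the theorem is now proved. We assume (C) from here on.

\subsection{Reduction to finite range}\label{s:range}

In Sections \ref{s:range}--\ref{s:lower} we assume $c\log n\le m\le C\log n$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Put
\[
\ell=\lceil\log^4n\rceil,\qquad\Gamma=\ell\omega_* .
\]
The symbol $\Lambda$ denotes a quantity $C\Gamma^C$, which may change from line to line. Thus $\Lambda=n^{o(1)}$.

Replace each $X_t$ by the letter obtained by running the rule of Lemma~\ref{l:chain}c) from a fixed past at time $t-\ell$. W.o.p.\ no window changes. All our statistics are bounded by a power of $n$, the number of words is at most $n^C$, and each $k$-word has probability at least $n^{-C}$. Thus moments, and conditional probabilities given one or two windows, change only by negligible amounts. We make this replacement and omit negligible errors. Now $W_t$ depends only on the variables $\xi_i$ with $|i-t|\le\ell$.

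Consider a sum $\Sigma$ of $4\ell$-dependent variables with values in $[0,\omega_*]$. Split the indices into residue classes modulo $4\ell+1$, and apply Bernstein's inequality to each class with failure probability $2e^{-\ell}$. Adding the bounds gives
\begin{equation}\label{eq:conc}
|\Sigma-\E\Sigma|\le C\big(\Gamma\sqrt{\E\Sigma}+\Gamma^2\big)\qquad\text{w.o.p.}
\end{equation}
Call a table $T$ \emph{regular} for $v$ if $|T-n_vP_v|\le C(\Gamma\sqrt{n_v}+\Gamma^2)$. W.o.p.\ all the $T_v$ are regular. They remain regular, with a larger $C$, when $O(\ell)$ windows are altered or deleted.

Call $v$ \emph{heavy} if $n_v\ge\Gamma^4$, and \emph{light} otherwise. View $Q_v$ as a function of the table, and put $R_v=f-\one\{v\text{ heavy}\}Q_v$. Suppose that $T$ is regular, that $|U|,|U'|\le C\Gamma$, and that the tables below are nonnegative. Then
\begin{equation}\label{eq:diff}
\begin{split}
|f(T+U)-f(T)|&\le\Lambda,\\
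|f(T+U+U')-f(T+U)-f(T+U')+f(T)|&\le\Lambda/(1+n_v),\\
|R_v(T+U)-R_v(T)|&\le\Lambda/(1+n_v).
\end{split}
\end{equation}
For light $v$ these hold because all the tables have total $O(\Gamma^4)$. For heavy $v$, the arguments of $F$ satisfy $|x|\le C\Gamma/\sqrt{n_v}\le C/\Gamma$. There the first two derivatives of $F$ are bounded and $|\nabla(F-F_2)|\le C|x|^2$, which gives \eqref{eq:diff}.

Write $\hat B=\sum_v\hat B_v(T_v)$. The function $\hat B_v$ is bounded, and for heavy $v$ its gradient at regular tables is $O(n_v^{-2})$. Hence \eqref{eq:diff} also holds with $f-\hat B_v$ in place of $f$.

\subsection{The mean}

A star on a table or statistic means that it is computed from independent words $W_t^*$, each distributed as $W_t$.

\begin{lemma}\label{l:mean}
We have $|\E S-\E S^*|\le\Lambda$ and $|\E\hat B-\E\hat B^*|\le\Lambda$. Moreover,
\[
\E S^*=\df+B+O(1+\Delta_2),\qquad \E\hat B^*=B+O(\Delta_2).
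\]
\end{lemma}

\begin{proof}
\emph{Removing the overlaps.} Take $(W_t^*)$ independent of $(W_t)$. Independently at each position, use $W_t$ with probability $\tau$ and $W_t^*$ otherwise. Fix $v$, and let $T$ be its table for these mixed windows. By \eqref{eq:conc}, $T$ is regular w.o.p. Let $T^{(t)}$ omit the window at $t$, and let $T^{[t]}$ omit all windows within distance $2\ell$ of $t$. Let $h_t(T,w)$ be the change in $f(T)$ when the word $w$ is added with weight $\omega_t$. It is zero unless $w$ has middle word $v$. Then
\[
\frac{\mathrm d}{\mathrm d\tau}\E f(T)=\sum_t\E\big\{h_t(T^{(t)},W_t)-h_t(T^{(t)},W_t^*)\big\}.
\]
If $T^{(t)}$ is replaced by $T^{[t]}$, each summand vanishes, since $T^{[t]}$ is independent of $W_t$ and $W_t^*$. The error in this replacement is a second difference of $f$. It is zero unless both the added word and one of the omitted neighbours have middle word $v$. By \eqref{eq:diff},
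\[
|\E f(T_v)-\E f(T_v^*)|\le\frac{\Lambda n_v}{1+n_v}\sum_{0<|g|\le2\ell}\big\{\PP(V_g=v\mid V_0=v)+\pi(v)\big\}.
\]
Sum over $v$ and apply Lemma~\ref{l:chain}b). The same argument applies to $f-\hat B_v$, so the first two bounds follow.

\emph{Independent words.} Each $v$ with $n_v<1$ contributes $O(1)$ to each of $\E S^*$, $\df$, $B$ and $\E\hat B^*$, and at least $1/4$ to $\Delta_2$. So let $n_v\ge1$ and $x=x_v^*$. For bounded functions $\chi_i$ and $2\le j\le6$, independence gives the joint cumulant
\begin{equation}\label{eq:cum}
\operatorname{cum}\big(x(\chi_1),\dots,x(\chi_j)\big)=\Big(\frac1n\sum_t\omega_t^j\Big)\,n_v^{1-j}\big\{\langle\chi_1\cdots\chi_j\rangle+O(\pi(v))\big\}.
\end{equation}
Since $\E x=0$, all joint moments of $x$ of orders five and six are $O(n_v^{-3})$. Taylor's theorem near zero, and the linear growth of $F$ elsewhere, give $|F-F_2-F_3-F_4-F_5|\le C|x|^6$ on the whole domain. Hence $\E F=\E(F_2+F_3+F_4)+O(n_v^{-3})$.

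We have $n_v\E F_2=\langle ee'\rangle=(L-1)^2$ exactly. From \eqref{eq:taylor} and \eqref{eq:cum},
\begin{align*}
n_v^2\,\E F_3&=-(1+\rho)\big\langle ee'(e+e'-1)+2ee'\big\rangle+O(\pi(v)),\\
n_v^2\,\E F_4&=\big\langle ee'(1+e+e')+ee'\big\rangle+O(\pi(v)+n_v^{-1}).
\end{align*}
In the second line, orthogonality leaves only the leading terms of $\gamma^2z^2$ and $\alpha^2\beta^2$. Direct summation gives $\langle ee'(1+e+e')\rangle=(L-1)(\sum_ap_a^{-1}+\sum_bq_b^{-1}-3L+1)$. Therefore
\[
\E f(T_v^*)=(L-1)^2+\frac{L-1}{n_v}\Big\{L-1+(3L-1)\rho-\sum_a\frac\rho{p_a}-\sum_b\frac\rho{q_b}\Big\}+O\big(n_v^{-2}+\pi(v)\big).
\]
The middle term differs from the contribution of $v$ to \eqref{eq:B} by $O(n_v^{-2})$. Summation gives the formula for $\E S^*$.

Finally, let $N$ be a margin or the total of $T_v^*$, with mean $\mu\asymp n_v$. Then
\[
\E\frac1{1+N}-\frac1{1+\mu}=\frac1{(1+\mu)^2}\,\E\frac{(N-\mu)^2}{1+N}.
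\]
The last expectation is at most $2\Var(N)/\mu+\mu^2\PP(N<\mu/2)$. This is bounded, because $\E(N-\mu)^4\le C\mu^2$. The formula for $\E\hat B^*$ follows.
\end{proof}

\subsection{Normal approximation and the variance}

The next lemma is a discrete counterpart of the bound of \citet{chatterjee09} in terms of the operator norm of a Hessian. Let $\Psi$ be a bounded function of independent variables $\xi_1,\dots,\xi_N$. A superscript $s$ means that $\xi_s$ is replaced by an independent copy $\xi_s'$. Put
\[
D_s\Psi=D_{ss}\Psi=\Psi-\Psi^s,\qquad D_{st}\Psi=\Psi-\Psi^s-\Psi^t+\Psi^{st}\quad(s\ne t),
\]
and let $H=\max_s\sum_t|D_{st}\Psi|$.

\begin{lemma}\label{l:clt}
If $\sigma^2=\Var\Psi>0$ and $p\ge4$, then
\[
\Kol\big((\Psi-\E\Psi)/\sigma,\ N(0,1)\big)\le C_p\big(N^{1/p}\|H\|_p/\sigma\big)^{2/5}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G_t$ be generated by $\xi_1,\dots,\xi_t$ and $\xi_1',\dots,\xi_{t-1}'$. The variables $M_t=\E(D_t\Psi\mid\mathcal G_t)$ are the Doob martingale differences of $\Psi$. Put $U=\sum_tM_t^2$. The inequality of \citet{hb} bounds the Kolmogorov distance by
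\begin{equation}\label{eq:hb}
C\Big\{\sigma^{-4}\Big(\sum_t\E M_t^4+\Var U\Big)\Big\}^{1/5}.
\end{equation}
The entry $D_sM_t$ equals $\E(D_{st}\Psi\mid\mathcal G_t)$ for $s<t$, equals $\E(D_t\Psi\mid\mathcal G_t,\xi_t')$ for $s=t$, and is zero for $s>t$. By Jensen's inequality, $\|M_t\|_p\le\|H\|_p$ and $\|\sum_s|D_sM_t|\|_p\le2\|H\|_p$. The dual form of Doob's inequality states that $\|\sum_t\E(Z_t\mid\mathcal G_t)\|_p\le p\|\sum_tZ_t\|_p$ for $Z_t\ge0$. It gives $\|\sum_t|D_sM_t|\|_p\le(p+1)\|H\|_p$.

Let $R$ be the largest of the $|M_t|$ and of the absolute row and column sums of $(D_sM_t)$. Then $\|R\|_4\le\mu:=(p+1)(3N)^{1/p}\|H\|_p$. By Schur's test, the operator norm of $(D_sM_t)$ is at most $R$. Convexity gives $U-U^s\le2\sum_tM_tD_sM_t$. The Efron--Stein inequality now yields
\[
\Var U\le\sum_s\E(U-U^s)_+^2\le4\,\E(R^2U)\le4\mu^2\|U\|_2 .
\]
Also $\sum_t\E M_t^4\le\E(R^2U)\le\mu^2\|U\|_2$. We may assume $\mu\le\sigma$. Then $\|U\|_2^2\le\sigma^4+4\sigma^2\|U\|_2$, so $\|U\|_2\le5\sigma^2$. Substitute these bounds in \eqref{eq:hb}.
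\end{proof}

\begin{lemma}\label{l:normal}
Let $\Psi$ be $S$ or $S-\hat B$, and put $\sigma^2=\Var\Psi$. Then $|\sigma-\sqrt{2\df}|\le\Lambda\sqrt{\Delta_1}$. If $\sigma\ge1$, then
\[
\Kol\big((\Psi-\E\Psi)/\sigma,\ N(0,1)\big)\le n^{o(1)}\sigma^{-2/5}.
\]
\end{lemma}

\begin{proof}
The statistic depends on at most $Cn\ell$ of the $\xi_s$. Say that $s$ \emph{touches} $v$ if some window within distance $\ell$ of $s$ has middle word $v$, either before or after $\xi_s$ is resampled. Each $s$ touches $O(\ell)$ words. The number $J_v$ of indices touching $v$ is a sum of $4\ell$-dependent indicators, with mean at most $C\ell n_v$. By \eqref{eq:conc}, w.o.p.\ all tables are regular and $J_v\le\Lambda(1+n_v)$ for every $v$.

On this event, \eqref{eq:diff} gives $|D_{st}\Psi|\le\Lambda$ for $|s-t|\le2\ell$. If $|s-t|>2\ell$, no window depends on both $\xi_s$ and $\xi_t$. Then $D_{st}\Psi$ is a sum of second differences over the words touched by both $s$ and $t$. Hence
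\[
\sum_t|D_{st}\Psi|\le\Lambda+\sum_{v\text{ touched by }s}\frac{\Lambda J_v}{1+n_v}\le\Lambda .
\]
Since $H$ is always bounded by a power of $n$, we get $\|H\|_p\le\Lambda$ for each fixed $p$ and large $n$. Lemma~\ref{l:clt}, with $p$ arbitrarily large, proves the second assertion.

Let $Q=\sum_{v\text{ heavy}}Q_v$. On the same event, the last line of \eqref{eq:diff} gives
\[
\sum_s\{D_s(\Psi-Q)\}^2\le\Lambda\sum_v\frac{J_v}{(1+n_v)^2}\le\Lambda\Delta_1 .
\]
By the Efron--Stein inequality, $\Var(\Psi-Q)\le\Lambda\Delta_1$. As $Y$ has identity covariance,
\[
\Var Q=2(L-1)^2\,\#\{v\text{ heavy}\}+\sum\operatorname{cum}(Y_{vij},Y_{vij},Y_{v'i'j'},Y_{v'i'j'}),
\]
where the sum runs over pairs of coordinates with $v,v'$ heavy. There are at most $\Lambda\Delta_1$ light words, so the first term is $2\df+O(\Lambda\Delta_1)$.

Expand the cumulants over positions $t_1,\dots,t_4$. Only the $O(n\ell^3)$ quadruples of diameter at most $6\ell$ contribute. By the formula for a fourth cumulant of centred variables, each contribution is bounded in absolute value by
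\[
\frac{C\omega_*^4}{n_vn_{v'}}\big\{\PP(V_{t_1}=v,V_{t_3}=v')+\PP(V_{t_1}=v,V_{t_4}=v')+\pi(v)\pi(v')\big\}.
\]
Each term in braces is a law on pairs $(v,v')$ with both marginals $\pi$. Using $2/(n_vn_{v'})\le n_v^{-2}+n_{v'}^{-2}$, the total is at most $\Lambda n\sum_{v\text{ heavy}}\pi(v)n_v^{-2}\le\Lambda\Delta_1$. Thus $\Var Q=2\df+O(\Lambda\Delta_1)$, and the triangle inequality in $L^2$ gives the first assertion.
\end{proof}

\subsection{Isolated repeats and a lower bound for the variance}\label{s:lower}

When many tables are sparse, Lemma~\ref{l:normal} gives no lower bound on the variance. We obtain one from pairs of positions that interact through a single table. Lower bounds by iterated differences were used for Poisson functionals by \citet{lps}.

\begin{lemma}\label{l:iso}
For each $\eta>0$ there are $\eta'>0$ and a set $\mathcal X$ of at most $n^\eta$ words of length $m$ such that, for large $n$,
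\[
\PP(V_{s+x}=V_{t+y}\mid W_s=avb,\ W_t=a'vb')\le n^{-\eta'}
\]
whenever $v\notin\mathcal X$, $a\ne a'$, $b\ne b'$, $t-s>6\ell$, $|x|,|y|\le2\ell$ and $(x,y)\ne(0,0)$. The number $\eta'$ depends only on $\eta$, $L$, the constants in {\rm(M)} and the lower bound on $m/\log n$.
\end{lemma}

\begin{proof}
Let $j=\lfloor\eta_1\log n\rfloor$, with $\eta_1>0$ so small that $j<m/4$ and $(2j+1)^2L^{2j}\le n^\eta$. Put $v$ in $\mathcal X$ if there are distinct $x,y\in[-j,j]$ such that $v_{i+x}=v_{i+y}$ for all $j<i\le m-j$. For given $x$ and $y$, these equations determine $m-2j$ letters from earlier ones. Hence $|\mathcal X|\le n^\eta$.

Suppose $|x|,|y|\le j$. If $x\ne y$, the equality $V_{s+x}=V_{t+y}$ would force $v\in\mathcal X$. If $x=y\ne0$, it would force $a=a'$ or $b=b'$. So the probability is zero.

Otherwise, say $|x|>j$. Then at least $j$ letters of $V_{s+x}$ lie outside $W_s$. The pair $(W_s,V_{s+x})$ is independent of $(W_t,V_{t+y})$. By Lemma~\ref{l:chain}a), the probability is at most $\theta^j$.
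\end{proof}

\begin{lemma}\label{l:lower}
If $\nu\ge n^\varepsilon$ for a fixed $\varepsilon>0$, then $\Var S\ge\nu/\Lambda$.
\end{lemma}

\begin{proof}
\emph{Step 1: projection on pairs of blocks.} Positions with $\omega_t<1/4$ contribute at most $n/4$ to $\sum\omega_t^2$. By (C), so do those with $\omega_t>C$, for large $C$. Thus at least $cn$ positions satisfy $1/4\le\omega_t\le C$. Choose $J=\lfloor n/\Gamma^{14}\rfloor$ of them, more than $6\ell$ apart, and call them \emph{centres}. For a centre $s$, let $\Xi_s=(\xi_i)_{|i-s|\le\ell}$. Let $\mathcal R$ be generated by the variables outside all these blocks.

For centres $s<t$, take the mixed second difference of $S$ under replacement of $\Xi_s$ and $\Xi_t$ by independent copies $\Xi_s'$ and $\Xi_t'$. Let $g_{st}$ be its conditional expectation given $\mathcal R,\Xi_s,\Xi_s',\Xi_t,\Xi_t'$. Consider the Hoeffding decomposition of $S$ in the blocks, conditionally on $\mathcal R$. The variable $g_{st}$ is a signed sum of four orthogonal copies of the $\{s,t\}$ component. Hence
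\begin{equation}\label{eq:hoeff}
\Var S\ge\frac14\sum_{s<t}\E g_{st}^2 .
\end{equation}

\emph{Step 2: isolating one table.} Fix $s<t$, and take $\mathcal X$ from Lemma~\ref{l:iso} with $\eta=\varepsilon/2$. For $v\notin\mathcal X$ let $\mathcal E_v=\{W_s=1v1,\ W_t=2v2\}$. These events are disjoint and independent of $\mathcal R$, and $\PP(\mathcal E_v)\ge c\pi(v)^2$.

List the middle words within distance $2\ell$ of $s$, under both $\Xi_s$ and $\Xi_s'$. Make the corresponding list for $t$. Let $\mathcal O$ be the event that no entry of the first list equals an entry of the second, apart from the original pair $V_s,V_t$. Lemma~\ref{l:iso} applies to two original entries. An entry computed with a new block is independent of $\mathcal E_v$ and the other list together. Therefore
\[
\PP(\mathcal O^c\mid\mathcal E_v)\le C\ell^2(n^{-\eta'}+\pi_*)=o(1).
\]
Both $\mathcal O$ and $\mathcal E_v$ are determined by the variables on which $g_{st}$ is conditioned. On $\mathcal E_v\cap\mathcal O$, only the table of $v$ contributes to the mixed difference. Let $T^\circ$ be this table without the windows within distance $2\ell$ of $s$ or $t$. With $\mathbf e_{ab}$ denoting a unit table, put
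\[
\Theta(T)=f(T+\omega_s\mathbf e_{11}+\omega_t\mathbf e_{22})-f(T+\omega_s\mathbf e_{11})-f(T+\omega_t\mathbf e_{22})+f(T).
\]
The table $T^\circ$ does not depend on $\Xi_s$ or $\Xi_t$. So on $\mathcal E_v\cap\mathcal O$ we have $g_{st}=h_v:=\E\{\Theta(T^\circ)\mid\mathcal R\}$.

\emph{Step 3: the interaction does not vanish.} We claim that, uniformly in $v$,
\begin{equation}\label{eq:claim}
\PP\{h_v\ge c/(1+n_v)\}\ge c .
\end{equation}
Direct calculation gives $\Theta(0)=\omega_s+\omega_t$. Also, since $\sum_ap_a\phi_a(1,1)\phi_a(2,2)=-1$ and likewise for $\psi$, formula \eqref{eq:taylor} gives $\partial^2F/\partial x_{11}\partial x_{22}=2$ at zero. Hence there are constants $\varepsilon_1>0$ and $A$ such that
\begin{equation}\label{eq:hess}
\Theta(T)\ge\omega_s\omega_t/n_v\qquad\text{if }n_v\ge A\text{ and }|T/n_v-P_v|\le\varepsilon_1 .
\end{equation}
For heavy $v$, \eqref{eq:hess} applies to $T^\circ$ w.o.p. As $|\Theta(T^\circ)|\le Cn$, Markov's inequality for the conditional probability of failure gives \eqref{eq:claim}.

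For light $v$, let $T^\bullet$ omit the windows within distance $2\ell$ of any centre. This table is $\mathcal R$-measurable, and $\PP(T^\bullet\ne T^\circ)\le CJ\ell\pi(v)\le C\Gamma^{-9}$. W.o.p.\ both tables have total $O(\Gamma^4)$. Consequently
\[
\E|h_v-\Theta(T^\bullet)|\le C\Gamma^{-5}=o\big(1/(1+n_v)\big),
\]
and it suffices to prove \eqref{eq:claim} with $\Theta(T^\bullet)$ in place of $h_v$.

The omitted windows have total weight $O(J\Gamma)=o(n)$. So $\E T^\bullet=(1-o(1))n_vP_v$, and the entries of $T^\bullet$ have variance $O(n_v)$. After increasing $A$, Chebyshev's inequality shows that \eqref{eq:hess} applies to $T^\bullet$ with probability at least $1/2$ when $n_v\ge A$.

Now let $n_v<A$. Each event $\{V_i=v\}$ is independent of the family of all the others except $4\ell$ of them, and $\ell\pi(v)\to0$. The Lov\'asz local lemma gives $\PP(T^\bullet=0)\ge(1-4\pi(v))^{Cn}\ge c$. Since $\Theta(0)\ge1/2$, this proves \eqref{eq:claim}.

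\emph{Step 4: summation.} Since $h_v$ is independent of $\mathcal E_v$, Steps 2 and 3 give
\[
\E g_{st}^2\ge c\sum_{v\notin\mathcal X}\frac{\pi(v)^2}{(1+n_v)^2}\ge\frac{c(\nu-|\mathcal X|)}{n^2}\ge\frac{c\nu}{n^2}.
\]
By \eqref{eq:hoeff}, $\Var S\ge c\nu\Gamma^{-28}$.
\end{proof}

\subsection{Completion of the proof}

We may treat subsequences separately. Under (C), $\zeta=n^{-1/2+o(1)}$. We can therefore fix $\varepsilon_2>0$ so small that the bound in Lemma~\ref{l:short}, and the quantity $C^k/n$ below, tend to zero when $K\le n^{\varepsilon_2}$.

\medskip\noindent{\bf Proof of part b).}
Suppose first that $K\le n^{\varepsilon_2}$. Then $|B|\le C\Delta_1\le C^k/n$. The same bound holds for $\hat B$ on the event $\max_v|x_v|\le n^{-2/5}$, whose probability tends to one. Lemma~\ref{l:short} gives both approximations.

Suppose next that $K>n^{\varepsilon_2}$. For large $n$ we have $\Delta_1\le\sqrt{K\Delta_2}\le K^{3/4}$. Jensen's inequality gives $\Delta_1\ge K^2/(K+n)$, so $K\le n$. Thus Section~\ref{s:range} applies, and $\Lambda=K^{o(1)}$. By Lemmas~\ref{l:mean} and~\ref{l:normal}, both $S-B$ and $S-\hat B$ are asymptotically normal, with mean $\df+o(\sqrt K)$ and variance $(1+o(1))2\df$. The same is true of $\chi^2_{\df}$, and both approximations follow.

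The distance between $\chi^2_{\df}+B$ and $\chi^2_{\df}$ tends to zero exactly when $B=o(\sqrt{\df})$. The last assertion follows from $\Delta_2\le\Delta_1$ and $|B|\le C\Delta_1$. \hfill$\square$

\medskip\noindent{\bf Proof of part d).}
Take $\varepsilon_0\le1$. Since $\lambda\ge n^2/K$, we have $K\ge n$. By Lemma~\ref{l:chain}a), there is $\eta>0$ such that $n\pi_*\le n^{-\eta}$ for all sufficiently small $\varepsilon_0$. Also $\varpi\asymp\lambda/n^2\le\pi_*$.

If $m>C\log n$ with $C$ large, then $n^2\pi_*\to0$. By Lemma~\ref{l:chain}b), no middle word is repeated, with probability tending to one. Both variables in d) are then zero with probability tending to one. Otherwise Section~\ref{s:range} applies.

The probability that two windows within distance $6\ell$ share a middle word is at most $Cn\ell\pi_*\le C\ell n^{-\eta}$. The probability that three windows at mutual distances greater than $6\ell$ share one is at most $Cn^3\sum_v\pi(v)^3\le C\lambda n^{-\eta}$. Outside these events, every table receives at most two windows. For such a table, $f$ equals its total if two windows lie in different rows and different columns, and is zero otherwise. Hence
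\[
S_k^R=\sum(r_s+r_t)I_{st},\qquad I_{st}=\one\{V_s=V_t,\ a_s\ne a_t,\ b_s\ne b_t\},
\]
where the sum runs over covered pairs with $t-s>6\ell$. Each $I_{st}$ has mean $\varpi$.

We apply Theorem 2 of \citet{agg}. Suppose each indicator in a family is independent of the collection of indicators outside its neighbourhood. Then the family is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means. Here $b_1$ sums the products of the means over all ordered pairs of neighbours, and $b_2$ sums the means of the products over ordered pairs of distinct neighbours.

Let $(s',t')$ be a neighbour of $(s,t)$ if $s'$ or $t'$ is within distance $2\ell$ of $\{s,t\}$. Then $b_1\le Cn^3\ell\varpi^2\le C\ell\lambda n^{-\eta}$. If exactly one of $s',t'$ is that close, the window at the other is independent of the remaining three. Then $\E I_{st}I_{s't'}\le\varpi\pi_*$, and these terms contribute at most $C\ell\lambda n^{-\eta}$ to $b_2$. In the remaining terms, $(s',t')=(s+x,t+y)$ with $|x|,|y|\le2\ell$ and $(x,y)\ne(0,0)$. By Lemma~\ref{l:iso}, they contribute at most
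\[
Cn^2\ell^2\big(\varpi n^{-\eta'}+n^\eta\pi_*^2\big)\le C\ell^2\big(\lambda n^{-\eta'}+n^{-\eta}\big).
\]
Since $K\ge n$, the number $\eta'$ does not depend on $\varepsilon_0$. All these bounds tend to zero if $\varepsilon_0<\min(\eta,\eta')$. Finally, the Poisson variables for the omitted pairs have total mean at most $Cn\ell\varpi\to0$. \hfill$\square$

\medskip\noindent{\bf Proof of part c).}
Suppose that $\min(K,\lambda)\ge n^\varepsilon$. Since $\lambda\le n^2\theta^m$, Section~\ref{s:range} applies. By Lemma~\ref{l:chain}a),
\[
\nu\ge\frac{\lambda}{\max\{1,(n\pi_*)^2\}}\ge\min(\lambda,\theta^{-m}),
\]
which is at least a positive power of $n$. Lemmas~\ref{l:normal} and~\ref{l:lower} give the stated rate with centring at $\E S_k^R$. By Lemma~\ref{l:mean}, centring at $\mu^*=d\,\E S^*$ instead adds at most $\Lambda/\sqrt\nu$.

Now suppose only that $k\to\infty$ and $\lambda\to\infty$. If $K\le n^{\varepsilon_2}$, asymptotic normality follows from Lemma~\ref{l:short}, because $\df\to\infty$. If $\lambda\le n^{\varepsilon_0}$, use part d). After division by $d$, the compound Poisson variable has $j$-th cumulant $\varpi\sum_{s<t}(\omega_s+\omega_t)^j$, summed over covered pairs. By (C) this is $O(\lambda)$ for each $j$, and it is at least $c\lambda$ for $j=2$. So this variable is asymptotically normal. The preceding paragraph covers the remaining case.

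Conversely, if $k$ is constant along a subsequence, then $S$ has a $\chi^2$ limit along it. The convergence of types theorem excludes a normal limit. If $\lambda$ is bounded along a subsequence, part d) shows that $\PP(S=0)$ is bounded away from zero along it. This excludes every continuous limit. \hfill$\square$

\section{Proof of Corollary \ref{cor}}

Here $n_v=n/K\to\infty$, so
\[
\Delta_2\sim K^3/n^2,\qquad B\sim(L-1)^2\{1-(2L-1)\rho_0\}K^2/n .
\]
The condition $\Delta_2=o(\sqrt K)$ is $K=o(n^{4/5})$. In this range, all the assertions follow from Theorem~\ref{main}b).

It remains to show that the distance tends to one when $n^{3/4}\le K=o(n)$. In this range $\Delta_2=o(|B|)$ and $|B|\ge cn^{1/8}\sqrt K$. Lemma~\ref{l:mean} gives $\E S-\df\sim B$, and Lemma~\ref{l:normal} gives $\Var S\le\Lambda K$. By Chebyshev's inequality, $(S-\df)/B\to1$ in probability, whereas $(\chi^2_{\df}-\df)/B\to0$ in probability. \hfill$\square$

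\end{document}
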